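# A Short Proof of the n-Step Quadratic Convergence of a Restarted Three-Term Conjugate Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of the theorem of Wu, Li, and Yuan that the restarted three-term WYL conjugate gradient (CG) algorithm is $n$-step quadratically convergent. The objective function on $\Re^n$ is uniformly convex, with a bounded continuous Hessian that is Lipschitz at the minimizer, and the restart period satisfies $r\ge n$. The proof treats one iteration as a homogeneous map of the gradient and the direction. This map is Lipschitz on an invariant cone, and that single fact replaces the usual system of coupled error estimates. The condition $r\ge n$, left implicit in the original statement, is shown to be necessary.

## 1. Introduction

Consider the problem

$$\min_{x\in\Re^n} f(x), \tag{1}$$

where $f$ is smooth. A CG algorithm generates points $x_{k+1}=x_k+\alpha_kd_k$, with a direction $d_k$ that combines the gradient $g_k=\nabla f(x_k)$ with data from the preceding step. On a strictly convex quadratic with exact line searches, the classical algorithm stops within $n$ steps [1]. For nonquadratic functions, Cohen [2] proved $n$-step quadratic convergence of restarted CG algorithms, and McCormick and Ritter [3] gave alternative convergence proofs. Lenard [4] allowed inexact line searches. Stoer [5] found general conditions under which termination on quadratics implies this rate, and Baptist and Stoer [6] applied them to particular methods. More recently, Karimi and Vavasis [7] conjectured the same rate for a hybrid method and outlined a proof.

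Zhang, Zhou, and Li [8] introduced a three-term direction satisfying $g_k^Td_k=-\|g_k\|^2$, and Li and Tian [9] established the $n$-step quadratic rate for its restarted version. Wu, Li, and Yuan [10] combined that construction with the WYL formula of Wei, Yao, and Liu [11]. Their main result [10, Theorem 11] concerns the resulting RWYL algorithm, restarted every $r$ steps. For uniformly convex $f$ with a bounded Hessian that is Lipschitz near the minimizer $x^*$, it states that

$$\limsup_{k\to\infty}\frac{\|x_{kr+n}-x^*\|}{\|x_{kr}-x^*\|^2}<\infty. \tag{2}$$

The argument in [10] follows [2, 9]. It proves a linear rate, bounds the coefficients of the direction, and shows that the third term is asymptotically negligible. It then compares the algorithm with a quadratic model by a simultaneous induction on gradients, directions, and steps. The three estimates driving this induction, (71)–(73) there, are asserted by analogy with lemmas of [2], and the last step is referred to [9].

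The proof given here has the following features.

(i) One Lipschitz inequality (Lemma 4), obtained by scaling, replaces the three comparison estimates. No linear rate, approximate orthogonality or conjugacy relation, or decay estimate for the third term is needed.

(ii) Only calculus and linear algebra are assumed. Global convergence, acceptance of the trial step, and termination on quadratics are all proved.

(iii) Under the assumptions of [10] and for $r\ge n$, the quadratic bound holds in every cycle, with a constant independent of the starting point. For each $r<n$, there is a quadratic for which (2) fails.

Several ingredients are not new. Comparison with a terminating quadratic model is the idea of [2, 5], which are the closest predecessors of this proof. Section 3 condenses estimates of the kind used in [8–10], and Lemma 5 is the termination theorem of [1]. The scale invariance of linear CG is well known (see [12] for a recent use), as is the extension of a Lipschitz map from a sphere to a cone by homogeneity. The contribution is to apply this extension to the whole nonlinear iteration, with the averaged Hessians as parameters. The detailed comparison above is with the argument as set out in [10]; no line-by-line comparison with the texts of [2–6, 9] has been made.

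Section 2 gives the motivation and the algorithm. Section 3 proves global convergence, and Section 4 proves the rate. Section 5 treats restart periods shorter than $n$.

## 2. Motivation and Algorithm

Vector norms are Euclidean, also for pairs $(g,d)\in\Re^{2n}$, and matrix norms are spectral. Given an old gradient $g\ne0$, an old direction $d$, and a new gradient $h$, the three-term WYL direction of [10] is

$$D(g,d,h)=-h+\frac{(h^Ty)\,d-(h^Td)\,y}{\|g\|^2},\qquad y=h-\frac{\|h\|}{\|g\|}\,g. \tag{3}$$

The difficulty in proving (2) is that a gradient in the middle of a cycle may be far smaller than the first one. The coefficients in (3) and the step length then have small denominators and are sensitive to perturbations. We therefore never compare these scalars. The new pair $(h,D)$ scales linearly with the old pair $(g,d)$, so it is enough to study pairs of norm one. For those pairs the denominators are harmless, provided that $\|g\|$ and $\|d\|$ are comparable.

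**Algorithm 1** (RWYL, [10, Algorithm 7]).

*Step 0.* Choose $x_0\in\Re^n$, an integer $r\ge1$, $\varsigma\in(0,1/2)$, $\rho\in(0,1)$, and real numbers $\epsilon_k$ with $0<|\epsilon_k|\le\bar\epsilon$. Set $k=0$.

*Step 1.* If $g_k=0$, stop.

*Step 2.* If $r$ divides $k$, set $d_k=-g_k$. Otherwise set $d_k=D(g_{k-1},d_{k-1},g_k)$.

*Step 3.* Compute

$$\gamma_k=\frac{\epsilon_k\|g_k\|^2}{d_k^T\left(\nabla f(x_k+\epsilon_kd_k)-g_k\right)}. \tag{4}$$

Let $\alpha_k$ be the largest $\alpha\in\{|\gamma_k|,\ \rho|\gamma_k|,\ \rho^2|\gamma_k|,\dots\}$ such that

$$f(x_k+\alpha d_k)\le f(x_k)+\varsigma\alpha\,g_k^Td_k. \tag{5}$$

*Step 4.* Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

As (2) requires, the stopping tolerance is zero and the iterates are numbered consecutively across restarts. If the algorithm stops, we continue $\{x_k\}$ as a constant sequence. In [10] the numbers $\epsilon_k$ tend to zero; here they need only be bounded.

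## 3. Convergence of Algorithm 1

The following is Assumption ii of [10].

*Assumption i.* The function $f$ is twice continuously differentiable, and there are constants $0<m\le M$ such that every Hessian $\nabla^2f(x)$ lies in

$$\mathcal S=\{A=A^T:\ mI\preceq A\preceq MI\}.$$

Then (1) has a unique solution $x^*$, and Taylor's formula gives

$$\begin{gathered}\tfrac m2\|x-x^*\|^2\le f(x)-f(x^*)\le\tfrac M2\|x-x^*\|^2,\\ m\|x-x^*\|\le\|\nabla f(x)\|\le M\|x-x^*\|.\end{gathered} \tag{6}$$

Put $\kappa=M/m$ and $K=1+4\kappa$, and define the cone

$$\mathcal C=\{(g,d):\ g^Td=-\|g\|^2,\ \ \|d\|\le K\|g\|\}.$$

It contains every pair $(g,-g)$. By the Cauchy–Schwarz inequality, $\|g\|\le\|d\|\le K\|g\|$ on $\mathcal C$.

**Lemma 2.** *Let $0\ne(g,d)\in\mathcal C$, $B\in\mathcal S$, and $0\le\alpha\le\|g\|^2/(m\|d\|^2)$. If $h=g+\alpha Bd$, then $(h,D(g,d,h))\in\mathcal C$.*

*Proof.* The fraction in $D$ is orthogonal to $h$, so $h^TD=-\|h\|^2$. Also,

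$$\|y\|\le\|h-g\|+\big|\|g\|-\|h\|\big|\le2\|h-g\|\le 2\kappa\|g\|^2/\|d\|.$$

Hence $\|D\|\le\|h\|+2\|h\|\|y\|\|d\|/\|g\|^2\le K\|h\|$. □

Introduce the averaged Hessians

$$A_k=\int_0^1\nabla^2f(x_k+\tau\epsilon_kd_k)\,d\tau,\qquad B_k=\int_0^1\nabla^2f(x_k+\tau\alpha_kd_k)\,d\tau.$$

Both lie in $\mathcal S$, and the fundamental theorem of calculus gives the exact identities

$$\gamma_k=\frac{\|g_k\|^2}{d_k^TA_kd_k},\qquad g_{k+1}=g_k+\alpha_kB_kd_k. \tag{7}$$

**Theorem 3.** *Under Assumption i, Algorithm 1 is well defined, $f(x_k)$ is nonincreasing, and $x_k\to x^*$. Whenever $g_k\ne0$, we have $(g_k,d_k)\in\mathcal C$ and*

$$\frac{\rho}{MK^2}\le\alpha_k\le\gamma_k\le\frac{\|g_k\|^2}{m\|d_k\|^2}\le\frac1m. \tag{8}$$

*Proof.* Suppose that $0\neq(g_k,d_k)\in\mathcal C$. By (7), $\gamma_k\ge1/(MK^2)$, and the upper bounds on $\gamma_k$ in (8) hold. For $0\le\alpha\le1/(MK^2)$,

$$f(x_k+\alpha d_k)-f(x_k)\le-\alpha\|g_k\|^2+\tfrac12MK^2\alpha^2\|g_k\|^2\le-\tfrac12\alpha\|g_k\|^2,$$

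so (5) holds. The backtracking therefore ends with a step satisfying (8). The next pair lies in $\mathcal C$, either by Lemma 2 or because it is a restart pair. Since $(g_0,-g_0)\in\mathcal C$, these conclusions hold at every iteration.

Now (5) and (8) give $f(x_k)-f(x_{k+1})\ge\varsigma\rho\|g_k\|^2/(MK^2)$. As $f$ is bounded below, $g_k\to0$, and (6) gives $x_k\to x^*$. □

## 4. The Restart Algorithm's n-Step Quadratic Convergence

For $0\ne z=(g,d)\in\mathcal C$ and $A,B\in\mathcal S$, define

$$\Phi(z,A,B)=\big(h,\ D(g,d,h)\big),\qquad h=g+\frac{\|g\|^2}{d^TAd}\,Bd, \tag{9}$$

and put $\Phi(0,A,B)=0$. By (7), an iteration with $\alpha_k=\gamma_k$ and no restart is exactly the map $\Phi(\cdot,A_k,B_k)$. By Lemma 2, $\Phi$ takes values in $\mathcal C$. From (3) and (9),

$$\Phi(tz,A,B)=t\,\Phi(z,A,B)\qquad(t\in\Re). \tag{10}$$

**Lemma 4.** *There is a constant $\Lambda$, depending only on $m$ and $M$, such that for all $z,w\in\mathcal C$ and $A,B,H\in\mathcal S$,*

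$$\|\Phi(z,A,B)-\Phi(w,H,H)\|\le\Lambda\|z-w\|+\Lambda\|z\|\big(\|A-H\|+\|B-H\|\big). \tag{11}$$

*Proof.* Let $\mathcal U$ be the set of unit vectors in $\mathcal C$. The only denominators in (3) and (9) are $\|g\|$, $\|g\|^2$, and $d^TAd$. On $\mathcal U\times\mathcal S\times\mathcal S$ we have $\|g\|^2\ge1/(1+K^2)$ and $d^TAd\ge m/2$. On this set, $\Phi$ is thus built from bounded Lipschitz functions by sums, products, norms, and division by functions bounded away from zero. Hence it is bounded and Lipschitz there. Let $\Lambda_0=\Lambda_0(m,M)$ be both a bound and a Lipschitz constant, distances in the three arguments being added.

Write $z=su$ and $w=tv$, where $s=\|z\|$, $t=\|w\|$, and $u,v\in\mathcal U$. By (10),

$$\Phi(z,A,B)-\Phi(w,H,H)=s\big[\Phi(u,A,B)-\Phi(v,H,H)\big]+(s-t)\,\Phi(v,H,H).$$

Since $|s-t|\le\|z-w\|$ and $s\|u-v\|=\|z-w+(t-s)v\|\le2\|z-w\|$, inequality (11) holds with $\Lambda=3\Lambda_0$. □

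The next lemma is the finite termination theorem of [1], proved directly for the direction (3).

**Lemma 5.** *Let $H\in\mathcal S$, $w_0=(u_0,-u_0)$, and $w_{i+1}=\Phi(w_i,H,H)$. Then $w_n=0$.*

*Proof.* Write $w_i=(u_i,p_i)$. If $u_i=0$, then $w_i$ and all later pairs vanish. Otherwise $u_{i+1}=u_i+a_iHp_i$, where $a_i=\|u_i\|^2/(p_i^THp_i)>0$. We show by induction that, as long as $u_0,\dots,u_i$ are nonzero, they are mutually orthogonal and

$$p_l=-\|u_l\|^2\sum_{j=0}^{l}\frac{u_j}{\|u_j\|^2}\qquad(0\le l\le i). \tag{12}$$

This is clear for $i=0$. Assume it for $i$. Then $p_i^Tu_j=-\|u_i\|^2$ for all $j\le i$. For $j<i$ it follows that $a_jp_j^THp_i=p_i^T(u_{j+1}-u_j)=0$. Since also $p_j^Tu_i=0$, we get $p_j^Tu_{i+1}=0$. The choice of $a_i$ gives $p_i^Tu_{i+1}=0$ as well.

By (12), $p_0,\dots,p_i$ and $u_0,\dots,u_i$ span the same space, so $u_{i+1}$ is orthogonal to $u_0,\dots,u_i$. Formula (3) now reduces to $p_{i+1}=-u_{i+1}+(\|u_{i+1}\|^2/\|u_i\|^2)p_i$, which completes the induction. As $\Re^n$ does not contain $n+1$ nonzero orthogonal vectors, $w_n=0$. □

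From now on, $H=\nabla^2f(x^*)$.

*Assumption ii.* There is a constant $L$ such that, for all $x$ near $x^*$,

$$\|\nabla^2f(x)-H\|\le L\|x-x^*\|. \tag{13}$$

This follows from Assumption iii of [10], which requires a Lipschitz Hessian in a neighborhood of $x^*$. The left side of (13) never exceeds $M$, so after enlarging $L$ we may assume (13) on all of $\Re^n$.

**Theorem 6.** *Let Assumptions i and ii hold, and let $\{x_k\}$ be generated by Algorithm 1 with $r\ge n$. Then $x_k\to x^*$, and there is a constant $c$, depending only on $n,m,M,L,\varsigma,\bar\epsilon$, such that*

$$\|x_{kr+n}-x^*\|\le c\,\|x_{kr}-x^*\|^2\qquad\text{for all }k\ge0. \tag{14}$$

*In particular, either the algorithm stops at $x^*$ or (2) holds.*

*Proof.* Convergence was proved in Theorem 3. Put $q=kr$ and $\delta=\|x_q-x^*\|$. We may assume that $x_{q+n}\ne x^*$, so that the algorithm has not stopped by then. The constants in $O(\cdot)$ depend only on the listed parameters, and $j$ ranges over $q\le j\le q+n$.

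Since $f(x_j)\le f(x_q)$ and $(g_j,d_j)\in\mathcal C$, (6) gives

$$\|x_j-x^*\|\le\sqrt\kappa\,\delta,\qquad\|(g_j,d_j)\|=O(\delta). \tag{15}$$

By (13), $\nabla^2f(x_j+td_j)=H+O(\delta)$ for $|t|\le\max\{\bar\epsilon,1/m\}$. In particular, by (8),

$$\|A_j-H\|+\|B_j-H\|=O(\delta). \tag{16}$$

Taylor's formula, (7), and the bound $\gamma_j\|d_j\|^2\le\|g_j\|^2/m$ give, for some $t\in[0,\gamma_j]$,

$$\begin{aligned}f(x_j+\gamma_jd_j)-f(x_j)&=-\tfrac12\gamma_j\|g_j\|^2+\tfrac12\gamma_j^2\,d_j^T\big(\nabla^2f(x_j+td_j)-A_j\big)d_j\\&=-\big(\tfrac12+O(\delta)\big)\gamma_j\|g_j\|^2.\end{aligned} \tag{17}$$

As $\varsigma<1/2$, there is $\delta_0>0$, depending only on the listed parameters, such that $\delta\le\delta_0$ implies $\alpha_j=\gamma_j$. If $\delta>\delta_0$, then (15) already gives $\|x_{q+n}-x^*\|\le\sqrt\kappa\,\delta^2/\delta_0$.

Suppose that $\delta\le\delta_0$. Set $z_0=w_0=(g_q,-g_q)$ and

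$$z_{i+1}=\Phi(z_i,A_{q+i},B_{q+i}),\qquad w_{i+1}=\Phi(w_i,H,H)\qquad(0\le i<n).$$

Because $r\ge n$, no restart occurs strictly between $q$ and $q+n$. Hence $z_i=(g_{q+i},d_{q+i})$ for $i<n$, and the first component of $z_n$ is $g_{q+n}$. Lemma 4, (15), and (16) give

$$\|z_{i+1}-w_{i+1}\|\le\Lambda\|z_i-w_i\|+O(\delta^2)\qquad(0\le i<n).$$

Since $z_0=w_0$, and $w_n=0$ by Lemma 5, we conclude that

$$m\|x_{q+n}-x^*\|\le\|g_{q+n}\|\le\|z_n-w_n\|=O(\delta^2).\qquad\square$$

*Remark 7.* (a) Suppose that $H$ has $\nu$ distinct eigenvalues. The vectors $u_i$ of Lemma 5 lie in $\operatorname{span}\{H^ju_0:j\ge0\}$, whose dimension is at most $\nu$. Thus $w_\nu=0$, and the same proof gives (14) with $\nu$ in place of $n$ whenever $r\ge\nu$.

(b) The initialization of [10, Algorithm 7] formally admits $\rho=0$, although the Armijo rule stated in that paper excludes it. A rejected trial step is then replaced by the zero step. Inequality (14) still holds, because the positive lower bound in (8) was used only to prove $x_k\to x^*$.

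## 5. An Example with a Short Restart Period

The condition $r\ge n$ is not printed in [10, Theorem 11], but the argument there runs the quadratic model for up to $n$ steps without a restart. It cannot be omitted. The underlying phenomenon is due to Forsythe [13]: restarted linear CG converges only linearly unless it terminates. Here is an explicit instance.

**Proposition 8.** *For every $1\le r<n$, there are a quadratic $f$ satisfying Assumptions i and ii and a starting point for which Algorithm 1 does not stop and the quotient in (2) tends to infinity.*

*Proof.* Let $T$ be the tridiagonal matrix of order $r+1$ with diagonal entries $3$ and adjacent entries $1$. Put $H=\operatorname{diag}(T,I_{n-r-1})$ and $f(x)=\frac12x^THx$, so that $I\preceq H\preceq5I$ and $x^*=0$. Take $x_0=H^{-1}e_1$, where $e_1,\dots,e_n$ is the standard basis. Here $A_j=B_j=H$, and every trial step is accepted by the first equality in (17). Thus $g_0,\dots,g_r$ are the vectors $u_0,\dots,u_r$ of Lemma 5, with $u_0=e_1$.

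We claim that $u_i$ is a nonzero multiple of $e_{i+1}$ for $i\le r$. If this holds up to some $i<r$, then (12) and the form of $T$ show that $u_{i+1}=u_i+a_iHp_i$ is a combination of $e_1,\dots,e_{i+2}$ with nonzero last coefficient. Its orthogonality to $u_0,\dots,u_i$ proves the claim.

Therefore $g_r=\lambda Jg_0$, where $\lambda\ne0$ and $J$ reverses the first $r+1$ coordinates. The matrix $J$ is orthogonal and commutes with $H$. By (3), (9), and (10), the iteration commutes with $\lambda J$, so $x_{j+r}=\lambda Jx_j$ for all $j$. No iterate is zero, and $|\lambda|<1$ by Theorem 3. Consequently,

$$\frac{\|x_{kr+n}\|}{\|x_{kr}\|^2}=|\lambda|^{-k}\,\frac{\|x_n\|}{\|x_0\|^2}\longrightarrow\infty.\qquad\square$$

## 6. Conclusions

Under Assumptions i and ii and with $r\ge n$, the $n$-step quadratic convergence of the RWYL algorithm rests on three facts. The gradient and the direction stay in a cone on which their norms are comparable. An iteration that accepts its trial step is a homogeneous Lipschitz map of that cone. With a constant Hessian, $n$ applications of this map send every restart pair to zero. A cycle starting at a small distance $\delta$ from the solution differs from the constant-Hessian process by $O(\delta^2)$ per step, so after $n$ steps it is within $O(\delta^2)$ of the solution.
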